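# Pliable Private Information Retrieval with Unequal Message Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** In pliable private information retrieval (PPIR), a user obtains some message of a class that she keeps secret from $n$ replicated databases. Obead and Kliewer showed that, for messages of equal length, it is optimal to draw one representative per class and run PIR on the representatives. We determine how far this method can be improved when the lengths differ and the retrieved message must be uniformly distributed in its class. For noncolluding databases, the largest possible gain in rate is a factor $\ln n+\ln\ln n+O(1)$. For $\Gamma$ classes of equal mean length and peak-to-mean ratio at most $n^\alpha$, with $\alpha>0$ not an integer, the worst-case capacity tends to $1/\min\{\Gamma,\lceil\alpha\rceil\}$ as $n\to\infty$. For every $n\ge2$, we also give an exact variational formula for the capacity in the limit where each length distribution is shared by many classes. Finally, if any $T=o(n)$ databases may collude, the largest gain is $(1+o(1))\ln(n/T^2)$ when $T/\sqrt n\to0$, and tends to one when $T/\sqrt n\to\infty$.

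## I. Introduction

A reader who asks for an article on some topic, or a viewer who asks for a film of some genre, may care only that the topic or genre stays private. Obead and Kliewer [1] introduced PPIR to model such requests. It relaxes private information retrieval (PIR) [2], in which the identity of a specific message is hidden. In their scheme, a shared seed selects a uniformly random representative of each of $\Gamma$ classes, and the PIR scheme of Sun and Jafar [3] is run on the representatives. The resulting rate $(1+1/n+\dots+1/n^{\Gamma-1})^{-1}$ is optimal for messages of equal length.

Articles and films, however, have different lengths, and the distribution of the length depends on the class. The size of an answer then becomes something to hide. A scheme based on representatives hides it by paying for the longest representative in every run. The following example shows that this is unnecessary.

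**Example 1.** Let $n=10$ and $\Gamma=2$. In units of $\mathsf L$ symbols, the messages of the first class have lengths $3,3,3,3$, and those of the second have lengths $1,1,1,9$.

- The longer of the two representatives has expected length $4.5$. Any scheme based on representatives therefore has rate at most $3/4.5=2/3$.
- Alternatively, the user picks a random message of her class, of length $\ell$, and contacts $\ell+1$ random databases. One returns $\mathsf L$ random linear combinations of the dataset. Each of the others returns the same combinations plus a different part of the desired message. Under either class, a database is contacted with probability $0.4$ and then sees uniform coefficients. The rate is $3/4$.

In the second scheme the length is carried by the dependence between the queries, which no single database observes.

The closest earlier work besides [1] is semantic PIR [4], which gives the capacity for unequal lengths when the identity of the message is hidden. Combining it with [1] yields a scheme based on representatives, and our comparisons cover all such schemes. Later work on PPIR treats one database with side information [5], [6]. Latent-variable PIR [7] hides an attribute of a prescribed message from one database, and structured-subset retrieval [8] retrieves every message of a secret set. We are not aware of earlier results on PPIR with unequal lengths.

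Several of our tools come from elsewhere. The linear queries follow [2], [9], and PIR with unequal answer sizes was studied in [10]. The truncation in our converse resembles the dual bounds for sums of dependent risks [11], and a related factor $\ln n$ arises for harmonic means of dependent $p$-values [12]. The scale $\sqrt n$ for collusion has the same source as the approximate degree of OR [13] and its role in bounded indistinguishability [14].

### A. Main Contributions

Throughout, the retrieved message is uniform in its class, as in the schemes of [1], and only the download is counted.

- For noncolluding databases, we give a scheme that is asymptotically optimal when every length distribution is shared by many classes (Theorem 1).
- We bound the optimal noncolluding download of every dataset from both sides by one explicit functional of the lengths (Theorem 2). The worst-case capacity follows a staircase law for large $n$ (Corollary 1).
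- We show that, without collusion, representatives can be beaten by a factor $\ln n+\ln\ln n+O(1)$ and by no more (Theorem 3).
- With $T=o(n)$ colluding databases, we show that $n/T^2$ takes the place of $n$ in the leading term, and that the gain vanishes when $T/\sqrt n\to\infty$ (Theorem 4).

Section II defines the problem. Sections III and IV treat noncolluding and colluding databases, and Section V concludes. The lemmas are proved in the appendices.

## II. Preliminaries

### A. Notation

We write $[n]=\{1,\dots,n\}$ and measure entropy in $p$-ary units. For $x\in[0,\infty)^n$, let
$$\tau(x)=\sum_jx_j-\max_jx_j=\min_k\sum_{j\ne k}x_j.$$
This function is nondecreasing in each coordinate and superadditive.

### B. System Model

Each of $n\ge2$ databases stores independent messages $W^{(1)},\dots,W^{(f)}$, partitioned into nonempty classes $\mathcal M_1,\dots,\mathcal M_\Gamma$. Message $m$ consists of $\lceil\ell_m\mathsf L\rceil$ independent uniform symbols of $\mathbb F_p$. The lengths $\ell_m>0$ are fixed, and $\mathsf L$ may be arbitrarily large. Let $\Lambda_\gamma$ be the length of a uniformly random message of class $\gamma$.

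We take the catalog of classes and lengths to be public. It would suffice for the user to know a finite list of possible catalogs. She could send an independently generated query for each, and the databases would name and answer the applicable one.

### C. Problem Statement

A user who wants class $\gamma$ draws a finitely supported tuple $(\Theta,Q_1,\dots,Q_n)$, independently of the messages. Database $j$ returns an answer $A_j$ determined by $Q_j$ and the messages. For a collusion parameter $1\le T<n$, we require:

- **[Privacy]** The joint distribution of any $T$ queries does not depend on $\gamma$.
- **[Correctness]** $W^{(\Theta)}$ is a function of $(\Theta,Q_{[n]},A_{[n]})$.
- **[Uniformity]** $\Theta$ is uniform on $\mathcal M_\gamma$.

Uniformity formalizes the randomization that [1] lists as a feature of PPIR. Without it, the user could be served the shortest message of her class every time. We place no further restriction, such as [1, eq. (6)], on the answers.

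### D. Performance Metric

The download cost is $\mathsf D=\mathsf L^{-1}\sum_jH(A_j\mid Q_j)$. By privacy, it does not depend on $\gamma$. Let $\mathsf D_{n,T}$ be its infimum over all protocols and all $\mathsf L$, and put $\mathsf D_n=\mathsf D_{n,1}$. The capacity is
$$\mathsf C=\frac{\Gamma^{-1}\sum_\gamma\mathbb E\Lambda_\gamma}{\mathsf D_{n,T}}.$$
Our converses also hold for the larger cost $\sum_jH(A_j)$ used in [1]. For our schemes we bound the expected number of downloaded symbols, which bounds that cost up to $O(\log\mathsf L)$.

### E. Special Case: Representative Protocols

In a *representative protocol*, a seed independent of $\gamma$ selects one message per class, each uniform in its class. Given the seed, any $T$-private PIR protocol is run on the selected messages. Let $\mathsf D^{\rm rep}_{n,T}$ be the infimum of their costs. Then
$$\mathsf U\le\mathsf D^{\rm rep}_{n,T}\le\frac n{n-T}\,\mathsf U,\qquad\text{where }\ \mathsf U=\int_0^\infty\max_\gamma\mathbb P[\Lambda_\gamma>y]\,dy.\tag{1}$$

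Indeed, given the seed, the cost is the same for all classes, so it is at least the largest selected length. This maximum has expectation at least $\mathsf U$. Equality holds if each class is sorted by length and the seed selects the same quantile in every class, which is the selection rule of [1]. One can then pad to the longest representative and use $T$-private PIR, whose capacity is at least $1-T/n$ for any number of messages [15].

The largest possible gain over representative protocols is
$$\mathsf G_{n,T}=\sup\ \mathsf D^{\rm rep}_{n,T}/\mathsf D_{n,T},$$
where the supremum is over all datasets with any number of classes.

## III. Noncolluding Databases

In this section $T=1$. An *allocation* specifies, for each $\gamma$, a bounded random vector $X^\gamma\in[0,\infty)^n$, jointly distributed with $\Lambda_\gamma$, such that $\tau(X^\gamma)\ge\Lambda_\gamma$. Define
$$t_\gamma(y)=\sum_{j=1}^n\mathbb P[X_j^\gamma>y],\qquad\Phi_n=\inf_{\text{allocations}}\int_0^\infty\max_\gamma t_\gamma(y)\,dy.$$
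Note that $\Phi_n$ depends only on which length distributions occur.

**Theorem 1.** *Suppose that every length distribution that occurs is shared by at least $r\ge1$ classes. Then*
$$\Big(\frac r{r+4}\Big)^2\Phi_n\le\mathsf D_n\le\Phi_n.$$

**Remark 1.** Thus $\Phi_n$ is the exact optimal download as $r\to\infty$. For $n=2$ we have $\tau(x)=\min\{x_1,x_2\}$, so $\Phi_2=2\mathsf U$. By (1), representatives are optimal in this limit for two databases.

For an explicit bound, let $v_\gamma(I)=\mathbb E[\Lambda_\gamma\mathbf 1\{\Lambda_\gamma\in I\}]$. For $\kappa\ge1$, put
$$\mathsf B(\kappa)=\max\sum_i\max_\gamma v_\gamma([a_i,b_i]).$$
The outer maximum is over finite sequences of *bands* $[a_i,b_i]\subset(0,\infty)$ with $a_{i+1}>\kappa b_i$. By shrinking or deleting bands, we may assume that their endpoints are message lengths.

**Theorem 2.** *For every dataset, every $n\ge2$ and every $\kappa\ge1$,*
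$$\Big(1-\frac n\kappa\Big)\mathsf B(\kappa)\le\mathsf D_n\le\Big(1+\frac{2\kappa}{n-1}\Big)\mathsf B(\kappa).$$

**Remark 2.** Classes can therefore share their download across lengths whose ratio is much less than $n$, but must pay separately when it is much more. Keeping alternate bands shows that $\mathsf B(\kappa^2)\ge\mathsf B(\kappa)/2$. Taking $\kappa=n^{2/3}$ in the upper bound and $\kappa=n^{4/3}$ in the lower bound determines $\mathsf D_n$ within a factor $2+o(1)$, uniformly over all datasets.

**Corollary 1.** *Fix $\Gamma$ and a noninteger $\alpha>0$. Consider datasets with $\Gamma$ classes of mean length one and all lengths at most $n^\alpha$. As $n\to\infty$, the infimum of their capacities tends to*
$$\frac1{\min\{\Gamma,\lceil\alpha\rceil\}}.$$

**Theorem 3.** *As $n\to\infty$,*
$$\mathsf G_{n,1}=\ln n+\ln\ln n+O(1).$$
*This remains true if the supremum is restricted to datasets whose classes have equal mean length.*

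The proofs use two lemmas. We state the first for general $T$. Call a polynomial $\phi$ *admissible* if it has degree at most $T$, satisfies $\phi(0)=0$, and on $[0,n]$ is nondecreasing, concave and satisfies $\phi(z)\le z$.

**Lemma 1.** *Let $\phi$ be admissible, let $\kappa\ge1$, and put $\chi=\phi(1)-\phi(n)/\kappa$. Then*
$$\chi\,\mathsf B(\kappa)\le\mathsf D_{n,T}\qquad\text{and}\qquad\chi\,\mathsf U\le\mathsf D_{n,T}\ln\kappa.$$

The proof is in Appendix A.

**Lemma 2.** *There is a finitely supported measure $\nu$ on $(0,\infty)$, of total mass $\mathsf B(\kappa)$, with the following property. For each $\gamma$ there are weights $\pi_\gamma(\ell,z)\ge0$, supported on $\ell\le z\le\kappa\ell$, such that*
$$\sum_z\pi_\gamma(\ell,z)=v_\gamma(\{\ell\}),\qquad\sum_\ell\pi_\gamma(\ell,z)\le\nu(\{z\}).$$

The proof is in Appendix B.

### A. Converse proof of Theorem 1

We condition successively on groups of classes, as in the induction of [3], but keep track of each query realization. Fix a protocol of cost $\mathsf D$. Choose disjoint sets of classes $\mathcal G_1,\dots,\mathcal G_r$, each containing one class of every distribution. Let $V_k$ collect the messages of the classes in $\mathcal G_1\cup\dots\cup\mathcal G_k$.

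For $0\le k\le r$, let $Y_j^k$ be the value of $H(A_j\mid Q_j=q,V_k)/\mathsf L$ at $q=Q_j$. Put
$$D_k=\sum_j\mathbb EY_j^k,\qquad\Delta_j^k=Y_j^{k-1}-Y_j^k\ge0\quad(k\ge1).$$
Then $D_0=\mathsf D$. By privacy, the distributions of $Y_j^k$ and $\Delta_j^k$ do not depend on the desired class.

Suppose that the desired class is in $\mathcal G_k$, and fix a realization of $(\Theta,Q_{[n]})$. The answers determine $W^{(\Theta)}$, which belongs to $V_k$ and is independent of $V_{k-1}$. Hence
$$\mathsf L\sum_jY_j^{k-1}\ge I(A_{[n]};V_k\mid V_{k-1})+H(A_{[n]}\mid V_k)\ge\mathsf L\ell_\Theta+\mathsf L\max_jY_j^k.$$
It follows that $\tau(Y^{k-1})\ge\ell_\Theta-\max_j\Delta_j^k$.

Add $\max_j\Delta_j^k$ to the first two coordinates of $Y^{k-1}$. By superadditivity, the resulting vector $X$ satisfies $\tau(X)\ge\ell_\Theta$. Since $\mathcal G_k$ contains every distribution, this defines an allocation. For $0<\epsilon<1$, it satisfies
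$$t_\gamma(y)\le\sum_j\mathbb P[Y_j^{k-1}>(1-\epsilon)y]+2\sum_j\mathbb P[\Delta_j^k>\epsilon y].$$
The right side does not depend on $\gamma$. Integrating gives $\Phi_n\le D_{k-1}/(1-\epsilon)+2(D_{k-1}-D_k)/\epsilon$, and optimizing over $\epsilon$ gives
$$\sqrt{\Phi_n}\le\sqrt{D_{k-1}}+\sqrt{2(D_{k-1}-D_k)}.\tag{2}$$

Put $g_k=1-\sqrt{D_k/\Phi_n}$. There is nothing to prove if $g_0\le0$. Otherwise $0<g_0\le\dots\le g_r\le1$, and (2) yields
$$g_{k-1}^2\le2(g_k-g_{k-1})(2-g_k-g_{k-1})\le4(g_k-g_{k-1})(1-g_{k-1}).$$
Adding $g_{k-1}(g_k-g_{k-1})$ to both sides shows that $g_kg_{k-1}\le4(g_k-g_{k-1})$. Thus $1/g_{k-1}-1/g_k\ge1/4$. Summing over $k$ gives $1/g_0\ge1+r/4$, which is the claimed bound. ∎

### B. Converse proofs of Theorems 2 and 3

Apply Lemma 1 with $\phi(z)=z$, so that $\chi=1-n/\kappa$. Its first inequality is the lower bound of Theorem 2. Its second, with $\kappa=n\ln n$ and (1), gives
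$$\mathsf G_{n,1}\le\frac n{n-1}\cdot\frac{\ln n+\ln\ln n}{1-1/\ln n}=\ln n+\ln\ln n+1+o(1).\qquad∎$$

### C. Achievability of Theorem 1

Fix an allocation and let $t=\max_\gamma t_\gamma$. Since $t\le n$, the function $t/n$ is the tail function of a bounded nonnegative random variable. Regard the dataset as one vector $w$ over $\mathbb F_p$. The user proceeds as follows.

1. She draws $\Theta$ uniformly from $\mathcal M_\gamma$, draws $X^\gamma$ given $\Lambda_\gamma=\ell_\Theta$, and permutes its coordinates uniformly. Each coordinate $X_j$ now has tail $t_\gamma/n\le t/n$.
2. By the quantile coupling, she raises each $X_j$ to a value $Y_j\ge X_j$ with tail exactly $t/n$. She sets $s_j=\lceil Y_j\mathsf L\rceil$. Let $k$ be the first index at which $s_j$ is largest.
3. There are $\tau(s)\ge\lceil\ell_\Theta\mathsf L\rceil$ pairs $(j,i)$ with $j\ne k$ and $i\in[s_j]$. She assigns the symbols of $W^{(\Theta)}$ to distinct such pairs in a fixed order. Let $e_{j,i}$ be the unit vector of the symbol assigned to $(j,i)$, or zero if none is assigned.
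4. She draws independent uniform vectors $h_1,\dots,h_{s_k}$ and sends $Q_j=(h_i+e_{j,i})_{i\in[s_j]}$. Database $j$ returns the inner products of these vectors with $w$.

***Privacy:*** Given $(\Theta,s)$, the query $Q_j$ is a uniform list of $s_j$ vectors. The distribution of $s_j$ does not depend on $\gamma$.

***Correctness:*** Subtracting the $i$-th answer symbol of database $k$ from that of database $j$ gives the symbol assigned to $(j,i)$.

***Calculation of the download:*** The expected number of symbols is at most $\mathsf L\int_0^\infty t(y)\,dy+n$. Letting $\mathsf L\to\infty$ gives $\mathsf D_n\le\Phi_n$. ∎

### D. Achievability of Theorem 2

Take $\nu$ and $\pi_\gamma$ from Lemma 2, and put $c=1+2\kappa/(n-1)$. Given $\Lambda_\gamma=\ell$, draw $z$ with probability $\pi_\gamma(\ell,z)/v_\gamma(\{\ell\})$. Let $X^\gamma$ have
$$k=\lceil(n-1)\ell/z\rceil+1\le n$$
entries equal to $z/(n-1)$, and let its other entries be zero. Then $\tau(X^\gamma)\ge\ell$, and $kz/(n-1)\le\ell+2z/(n-1)\le c\ell$.

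The pair $(\ell,z)$ has probability $\pi_\gamma(\ell,z)/\ell$. For every $\gamma$, the expected number of entries equal to $z/(n-1)$ is therefore at most $c(n-1)\nu(\{z\})/z$. Hence
$$\mathsf D_n\le\Phi_n\le\int_0^\infty\sum_{z>(n-1)y}\frac{c(n-1)\nu(\{z\})}z\,dy=c\,\mathsf B(\kappa).\qquad∎$$

### E. Achievability of Theorem 3

We spread each message over answers of many different sizes. For $n\ge3$, let
$$K=\lceil n/2\rceil,\qquad s=\sum_{k=2}^K\frac1k,\qquad b=\frac{K-1}s.$$
Draw $k\in\{2,\dots,K\}$ with probability $1/(sk)$. Let $S\in[0,\infty)^n$ have $k$ entries equal to $s/(k-1)$, one entry $1/(b+i)$ for each $i\in[n-K]$, and zeros elsewhere. Since $s/(k-1)\ge1/b$, we always have
$$\tau(S)=\mu_n:=s+\sum_{i=1}^{n-K}\frac1{b+i}=\ln n+\ln\ln n+O(1).$$
Here we used $s=\ln n+O(1)$ and $b\sim n/(2\ln n)$.

The expected number of entries that are at least $s/(k-1)$ is $(k-1)/s$. The expected number that are at least $1/(b+i)$ is $b+i$. Therefore $\sum_j\mathbb P[S_j>y]\le1/y$ for all $y>0$. With $S$ independent of $\Lambda_\gamma$, the allocation $X^\gamma=\Lambda_\gamma S/\mu_n$ has entries at most $\Lambda_\gamma$ and satisfies
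$$t_\gamma(y)\le\min\{n,\ \mathbb E\Lambda_\gamma/(\mu_ny)\}.$$

Now take a rational $\beta>1$. In class $\gamma\in[\Gamma]$, let a fraction $\beta^{-\gamma}$ of the messages have length $\beta^\gamma+\beta-1$, and let the others have length $\beta-1$. Every class has mean $\beta$, and all lengths are at most $\beta^{\Gamma+1}$. Thus
$$\mathsf D_n\le\frac\beta{\mu_n}\big(1+\ln(n\mu_n)+\Gamma\ln\beta\big),\qquad\mathsf U\ge\sum_{\gamma=1}^\Gamma\frac{\beta^\gamma-\beta^{\gamma-1}}{\beta^\gamma}=\frac{\Gamma(\beta-1)}\beta.$$
Using $\ln\beta\le\beta-1$, we obtain
$$\frac{\mathsf U}{\mathsf D_n}\ge\frac{\mu_n}{\beta^2}\cdot\frac{\Gamma(\beta-1)}{\Gamma(\beta-1)+1+\ln(n\mu_n)}.\tag{3}$$
Let $\Gamma\to\infty$ and then $\beta\to1$. By (1), $\mathsf G_{n,1}\ge\mu_n$. ∎

### F. Proof of Corollary 1

Let $K=\lceil\alpha\rceil$ and $J=\min\{\Gamma,K\}$. Choose $\beta<1$ with $K\beta>\alpha$, and set $\kappa=n^\beta$. The $(i+1)$-th highest band contributes at most $\min\{1,n^\alpha\kappa^{-i}\}$, so $\mathsf B(\kappa)\le K+o(1)$. Also $\mathsf B(\kappa)\le\sum_\gamma\mathbb E\Lambda_\gamma=\Gamma$. Theorem 2 gives $\mathsf D_n\le J+o(1)$ uniformly.

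Conversely, choose $\beta>1$ with $(K-1)\beta<\alpha$, and let $h=\lceil n^\beta\rceil$. For $\gamma\le J$, give class $\gamma$ one message of length $(1-1/n)h^{\gamma-1}+1/n$ and $h^{\gamma-1}-1$ messages of length $1/n$. Give every other class one message of length one.

All classes have mean one. For large $n$, all lengths are at most $n^\alpha$, and consecutive long lengths have ratio greater than $h/2$. Taking these lengths as bands gives $\mathsf D_n\ge(1-2n/h)(1-1/n)J=J-o(1)$. ∎

**Remark 3.** Take the last dataset with $J=\Gamma$ and $h=\lfloor n^{\alpha/\Gamma}\rfloor$, where $0<\alpha<1$. Then $\mathsf U\ge1+(\Gamma-1)(1-1/n)(1-1/h)$. Representative protocols have rate at most $1/\Gamma+o(1)$, although the capacity tends to one.

## IV. Colluding Databases

A coalition observes part of the dependence between answer sizes. For equal lengths, collusion of $T=o(n)$ databases has a vanishing effect on the rate [15]. For unequal lengths, the critical coalition size is $\sqrt n$.

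**Theorem 4.** *Let $n\to\infty$, let $T=T(n)$, and put $N=n/T^2$.*

*(a) If $N\to\infty$, then $\mathsf G_{n,T}=(1+o(1))\ln N$. Moreover, for fixed $\Gamma$ and any $\omega\to\infty$ with $\omega\le N$,*
$$(1-o(1))\,\mathsf B(\omega N)\le\mathsf D_{n,T}\le(1+o(1))\,\mathsf B(N/\omega),$$
*uniformly over datasets with $\Gamma$ classes.*

*(b) If $N\to0$ and $T=o(n)$, then $\mathsf D_{n,T}=(1+o(1))\mathsf U$ uniformly over all datasets, and $\mathsf G_{n,T}\to1$.*

We need two facts about polynomials, proved in Appendices C and D.

**Lemma 3.** *For each $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ such that, for all $n$ and $T$, some admissible $\phi$ satisfies*
$$\phi(1)\ge1-\epsilon,\qquad\phi(n)\le(1+\epsilon)\max\{1,C_\epsilon n/T^2\}.$$

**Lemma 4.** *Let $g\ge10T^2$ be an integer. There are real numbers $c_u,d_u$, $u\in[g]$, with $\sum_uu|c_u|\le5T^2/(2g)$ and $\sum_uu|d_u|\le9$, such that every polynomial $P$ of degree at most $T$ satisfies*
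$$P(1)=P(0)+P'(0)+\sum_{u\in[g]}c_u\big(P(u)-P(0)\big),\qquad P(0)=\sum_{u\in[g]}d_uP(u).$$

### A. Converse proof of Theorem 4

Fix $\epsilon$ and use the polynomial of Lemma 3 in Lemma 1.

In case (a), the choice $\kappa=\omega N$ gives $\chi\ge1-\epsilon-o(1)$. As $\epsilon$ is arbitrary, this proves the lower bound on $\mathsf D_{n,T}$. The choice $\kappa=N\ln N$ gives $\mathsf U\le(1+o(1))\mathsf D_{n,T}\ln N$. Since $T=o(n)$, (1) yields $\mathsf G_{n,T}\le(1+o(1))\ln N$.

In case (b), for fixed $\kappa>1$ and all large $n$,
$$\frac{\mathsf D_{n,T}}{\mathsf U}\ge\frac{1-\epsilon-(1+\epsilon)/\kappa}{\ln\kappa}.$$
The right side tends to one as $\epsilon\to0$ and then $\kappa\to1$. Together with (1), this proves (b). ∎

### B. Achievability of Theorem 4

We convert any protocol for $k$ noncolluding databases into a $T$-private one. Specifically, if $g=\lfloor n/(k+1)\rfloor\ge10T^2$, we show that
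$$\mathsf D_{n,T}\le\big(1+45\,\Gamma^2T^2/g\big)\,\mathsf D_k.\tag{4}$$

Fix a protocol of cost $\mathsf D$ for $k$ databases. Arrange $(k+1)g$ databases in rows $0,1,\dots,k$ of size $g$, and leave the others idle. A *universal query* names an independent uniform message of each class and requests these messages in full. It costs at most $\Gamma\mathsf D$, since $\mathsf{DL}$ is at least the mean number of symbols in a message of any class.

For integers $0\le u,v\le g$, define a distribution $\Pi_\gamma(u,v)$ on queries as follows.

1. Draw queries $Q_1,\dots,Q_k$ for class $\gamma$, and an independent universal query.
2. In each row $i\in[k]$, send $Q_i$ to a uniformly random set of $u$ databases, chosen independently across rows.
3. Send the universal query to an independent uniformly random set of $v$ databases in row $0$. All remaining databases are idle.

With $x^\pm=\max\{\pm x,0\}$, let
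$$E_\gamma^\pm=\sum_{u,v\in[g]}(c_ud_v)^\pm\,\Pi_\gamma(u,v).$$
A user who wants class $\gamma$ samples from the normalization of
$$\Pi_\gamma(1,0)+E_\gamma^-+\sum_{\gamma'\ne\gamma}E_{\gamma'}^+.\tag{5}$$
The total mass of (5) is at least one and does not depend on $\gamma$.

***Privacy:*** Fix $T$ databases and a possible joint view. Let $P_\gamma(u,v)$ be its probability under $\Pi_\gamma(u,v)$. A row $i\in[k]$ in which the view has $a$ active and $b$ idle databases contributes the factor $(u)_a(g-u)_b/(g)_{a+b}$, written with falling factorials. Row $0$ contributes the analogous factor in $v$. The remaining factor is the probability of the observed query values. Hence $P_\gamma$ is a polynomial of degree at most $T$.

If the view has active databases in at least two of the rows $1,\dots,k$, then $u^2$ divides $P_\gamma$. Otherwise $P_\gamma$ does not depend on $\gamma$, by privacy of the original protocol. In both cases, $P_\gamma(0,0)$ and $\partial_uP_\gamma(0,0)$ do not depend on $\gamma$.

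Apply the first identity of Lemma 4 in $u$ and the second in $v$. This gives
$$P_\gamma(1,0)=\zeta+\sum_{u,v\in[g]}c_ud_vP_\gamma(u,v),$$
where $\zeta$ does not depend on $\gamma$. The mass of the view under (5) is therefore $\zeta$ plus its mass under $\sum_{\gamma'}E_{\gamma'}^+$. This is the same for every $\gamma$.

***Correctness:*** In the first component of (5), the original protocol is run. Every other component contains a universal query, from which the user takes the message of her class. In both cases the message is uniform in that class.

***Calculation of the download:*** The distribution $\Pi_\gamma(u,v)$ costs at most $(u+\Gamma v)\mathsf D$, which is at most $2\Gamma uv\,\mathsf D$ for $u,v\ge1$. By Lemma 4, each measure $E_\gamma^\pm$ costs at most $45\Gamma T^2\mathsf D/g$. There are $\Gamma$ such terms in (5), which proves (4).

For fixed $\Gamma$, take $k=\lfloor N/\sqrt\omega\rfloor$. Then $T^2/g\to0$, and (4) and Theorem 2 give $\mathsf D_{n,T}\le(1+o(1))\mathsf B(N/\omega)$.

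Finally, let $q=\lceil\ln N\rceil$ and $k=\lfloor N/q^7\rfloor$. Use the dataset of Section III-E with $\beta=1+1/q$ and $\Gamma=q^3$. By (3), $\mathsf U/\mathsf D_k\ge(1-o(1))\ln N$. The factor in (4) is $1+O(1/q)$. Hence (1) gives $\mathsf G_{n,T}\ge(1-o(1))\ln N$. ∎

## V. Conclusion

When lengths differ and the retrieved message must be uniform, PPIR no longer reduces to PIR on representatives. The reduction can lose a factor $\ln n+\ln\ln n+O(1)$ without collusion, and no more. It becomes asymptotically optimal again when $\sqrt n\ll T\ll n$. We have not determined the exact capacity for fixed $n$ and $\Gamma$, or the gain when $T=\Theta(\sqrt n)$. Our linear queries also involve the whole dataset, and we have not tried to reduce their upload or access cost.

## Appendix A: Proof of Lemma 1

We may assume $\chi>0$. Fix a protocol of cost $\mathsf D$, and let $Y_j$ be the value of $H(A_j\mid Q_j=q)/\mathsf L$ at $q=Q_j$. Since $(\Theta,Q_{[n]})$ is independent of the messages, correctness gives $\sum_jY_j\ge\ell_\Theta$ for every realization. For $b>0$, put
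$$S_b=\sum_j\min\{Y_j,b\},\qquad F_b=b\,\phi(S_b/b),\qquad\Psi(b)=\mathbb EF_b.$$
Each term in the expansion of $F_b$ depends on at most $T$ queries, so $\Psi$ does not depend on the class. Also $0\le F_b\le\sum_jY_j$, so $0\le\Psi\le\mathsf D$. For $b'\le b$, concavity and monotonicity of $\phi$ give $F_{b'}\le b\,\phi(S_{b'}/b)\le F_b$.

Let $0<a\le b$. If $\ell_\Theta\ge a$, put $x=\min\{\ell_\Theta,b\}$. Then $S_b\ge x\ge a$, so
$$F_b\ge b\,\phi(x/b)\ge x\phi(1),\qquad F_{a/\kappa}\le x\phi(n)/\kappa.$$
Since $F_b\ge F_{a/\kappa}$ always holds, every class $\gamma$ satisfies
$$\Psi(b)-\Psi(a/\kappa)\ge\chi\,\mathbb E\big[\min\{\Lambda_\gamma,b\}\mathbf 1\{\Lambda_\gamma\ge a\}\big].\tag{6}$$

For the bands defining $\mathsf B(\kappa)$, the intervals $[a_i/\kappa,b_i]$ are disjoint. Summing (6), with the best class for each band, proves the first inequality.

Next put $a=b=y$ in (6), maximize over $\gamma$, divide by $y$ and integrate. The second inequality follows because, for all $0<y_0<y_1$,
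$$\int_{y_0}^{y_1}\frac{\Psi(y)-\Psi(y/\kappa)}y\,dy\le\int_{y_1/\kappa}^{y_1}\frac{\Psi(y)}y\,dy\le\mathsf D\ln\kappa.\qquad∎$$

## Appendix B: Proof of Lemma 2

Let $F(y)$ be the maximum defining $\mathsf B(\kappa)$, restricted to sequences with $\kappa b_i\le y$ for all $i$. The empty sequence has value zero. Then $F$ is a nondecreasing step function from $0$ to $\mathsf B(\kappa)$. Let $\nu$ be the measure of its jumps.

A sequence with all $\kappa b_i<a$ can be extended by the band $[a,b]$. Hence
$$\nu([a,\kappa b])\ge v_\gamma([a,b])\qquad\text{for all }\gamma\text{ and }0<a\le b.$$

Let $\mathcal S$ be any set of message lengths. The union of the intervals $[\ell,\kappa\ell]$, $\ell\in\mathcal S$, splits into disjoint intervals $[a,\kappa b]$, and the corresponding intervals $[a,b]$ cover $\mathcal S$. The union therefore has $\nu$-measure at least $v_\gamma(\mathcal S)$. This is Hall's condition for transporting $v_\gamma$ into $\nu$ along the pairs $\ell\le z\le\kappa\ell$. The max-flow min-cut theorem provides $\pi_\gamma$. ∎

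## Appendix C: Proof of Lemma 3

For $R\ge4$, we first construct a random variable $V$ on $[0,R]$ with a polynomial density and $\mathbb E|V-1|\le\epsilon$. Let
$$d=\lceil258\pi\sqrt{2R}/\epsilon\rceil,\qquad h=2\pi\sqrt{2R}/d\le\epsilon/129.$$
Write $z=\frac R2(1-\cos\theta)$ with $\theta\in[0,\pi]$. Then $P(z)=\cos d\theta$ is a polynomial of degree $d$. Let $V$ have density proportional to
$$\rho(z)=\Big(\frac{P(z)-P(1)}{z-1}\Big)^4\le\frac{16}{(z-1)^4}.$$

On $[1,2]$, the derivative $dz/d\theta=\sqrt{z(R-z)}$ lies between $\sqrt{R/2}$ and $\sqrt{2R}$. Thus $[1,1+h]$ covers a full period of $\cos d\theta$. Over a period, $(\cos d\theta-P(1))^2$ has mean at least $1/2$, so its square has mean at least $1/4$. Consequently,
$$\int_0^R\rho\ge h^{-4}\sqrt{R/2}\cdot\frac{2\pi}d\cdot\frac14=\frac1{8h^3},\qquad\int_{z\in[0,R],\,|z-1|>h}|z-1|\,\rho(z)\,dz\le\frac{16}{h^2}.$$
Hence $\mathbb E|V-1|\le h+128h\le\epsilon$.

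Choose $C_0$, depending only on $\epsilon$, such that $4d\le C_0\sqrt R$ for all $R\ge4$, and put $C_\epsilon=4C_0^2$. If $T<2C_0$, then $\phi(z)=z$ suffices. Otherwise take $R=T^2/C_0^2$ and $\sigma=\max\{1,n/R\}$. On $[0,n]\subseteq[0,\sigma R]$, define
$$\phi(z)=\mathbb E\min\{z,\sigma V\}=\int_0^z\mathbb P[\sigma V>y]\,dy.$$
This is a polynomial of degree at most $4d\le T$, and it is admissible. Finally, $\phi(1)\ge\mathbb E\min\{1,V\}\ge1-\epsilon$ and $\phi(n)\le\sigma\,\mathbb EV\le(1+\epsilon)\sigma$. ∎

## Appendix D: Proof of Lemma 4

We use the standard passage from integer points to an interval, as in [13]. For a polynomial $q$ of degree less than $T$, let $\|q\|=\max_{u\in[g]}|q(u)|$ and $M=\max_{[0,g]}|q|$. Markov's polynomial inequality gives $|q'|\le2T^2M/g\le M/5$ on $[0,g]$. Every point of $[0,g]$ is within distance one of $[g]$, so $M\le\frac54\|q\|$. Therefore $|q'|\le\delta\|q\|$ on $[0,g]$, where $\delta=5T^2/(2g)\le1/4$.

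By the Hahn–Banach theorem, there are coefficients with $\sum_uu|c_u|\le\delta$ and $\sum_uu|c_u'|\le\delta$ such that, for all such $q$,
$$q(1)-q(0)=\sum_{u\in[g]}uc_u\,q(u),\qquad q(2)-q(1)=\sum_{u\in[g]}uc_u'\,q(u).$$
Substitute $q(z)=(P(z)-P(0))/z$. The first equation becomes the first identity of the lemma. The second becomes
$$\Big(1+2\sum_uc_u'\Big)P(0)=2P(1)-P(2)+2\sum_uc_u'P(u).$$
The factor on the left is at least $1/2$. Dividing by it gives the second identity, with $\sum_uu|d_u|\le2(4+2\delta)\le9$. ∎
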